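# Tight Excess Risk Bounds for Extragradient-Inspired Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient-Inspired Sharpness-Aware Minimization (EISAM) places a prediction step before the normalized perturbation of Sharpness-Aware Minimization (SAM). We bound the expected excess risk of its last iterate on smooth, strongly convex losses, for every perturbation radius and any number of passes, without assuming bounded gradients. For single-example batches, under explicit conditions on the sample size, noise and training time, we prove a lower bound that matches in every parameter, including the Lipschitz constant of the Hessian. Both bounds cover normalized SAM. They show that the perturbation can make the excess risk larger than the optimization error by a factor of the condition number, however large the training set is. They also show exactly how much the prediction step reduces sensitivity to the radius. In the worst case, SAM with a rescaled radius and learning rate does at least as well.

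## 1 Introduction

An optimizer affects both how well a model fits its training set and how well it predicts new data. SAM [1] tries to improve prediction by evaluating each gradient after an ascent step of fixed length $\rho$. The choice of this radius is its main tuning problem.

Motivated by the extragradient method [2], Fu et al. [3] introduced EISAM, which first takes a gradient step of size $s$ and then a sharpness-aware step of size $\eta$. Their main result [3, Theorem 3] concerns $n$ examples whose losses are $\mu$-strongly convex, $L$-smooth and $G$-Lipschitz, with $K$-Lipschitz Hessians. It states that

$$
\varepsilon_{\rm exc}\le \frac{2G^2(\mu+L)}{n\mu L(1-s\mu)^2}+\frac{\eta LG^2}{4\mu(1-s\mu)}+\text{higher-order terms},\tag{1}
$$

where $\rho$ enters only through a term $O(\eta\rho G^2)$. A strongly convex function on $\mathbb R^d$ cannot be Lipschitz, so we read $G$ as a gradient bound on the region visited. The argument for (1) also uses $G$ as a lower bound on gradient norms, in order to treat normalization as a Lipschitz map. The true effect of $\rho$ and $s$ is therefore left undetermined.

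This paper determines it. Put $\gamma=s+\eta$, $\theta=\eta/\gamma$, $r=\theta\rho$ and $\kappa=L/\mu$. Let $b$ be the batch size and $\sigma^2$ the gradient variance at the population minimizer. The rate is

$$
\frac{\sigma^2}{\mu n}+\frac{\gamma\sigma^2}{b}+Lr^2+\kappa\left(\gamma L^2r^2+\min\Big\{\theta L\rho^2,\ \frac{L^2r^2}{\mu},\ \frac{K^2\rho^2r^2}{\mu}\Big\}\right).\tag{2}
$$

The contributions are the following.

- **Upper bound.** If $\gamma\le1/L$ and $n\ge2\kappa b$, the last iterate has excess risk at most a constant times (2), plus an exponentially decaying term. Compared with (1), $\sigma$ replaces $G$, the step-size term loses a factor $\kappa b$, and $K=\infty$ is allowed.
- **Matching lower bound.** For $b=1$, $n\ge\max\{2,\kappa^2\}$ and $\sigma^2\ge\theta L^2\rho^2$, the whole of (2) is attained, for every $K\in[0,\infty]$ and all $s,\eta$ with $\gamma\le 1/L$.
- **Overfitting under strong convexity.** The last term of (2) is a generalization error that does not decrease with $n$. Part of it occurs on quadratics, and the rest survives as the step sizes tend to zero. Our lower bounds also show that neither (1) nor the generalization bound behind it holds as stated.
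- **Role of the prediction step.** For $K=\infty$ the radius costs exactly order $L\rho^2\min\{\kappa\theta,\kappa^2\theta^2\}$, against $\kappa L\rho^2$ for SAM.

## 2 Related Work

**Convergence of sharpness-aware methods.** Si and Yun [4] bound the optimization error of stochastic normalized SAM on strongly convex objectives up to an additive term $2\kappa L\rho^2$, and show that order $\rho^2$ is unavoidable. They do not require convex individual losses. Oikonomou and Loizou [5] relax the noise assumptions, and Adly and Le [6] study deterministic stationarity floors. When data are reused, these results concern the training objective. Transferring the bound of [4] to the population through parameter distance gives $\kappa^2L\rho^2$. In our setting the correct order is $\kappa L\rho^2$, and it is smaller when $K$ is small. Mixtures of plain and perturbed gradients, which resemble EISAM, appear in [7], [8].

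**Generalization of sharpness-aware methods.** Tan et al. [9] apply the stability method of Hardt et al. [10] to strongly convex losses, but remove the normalization. Sun and Lin [11] keep it, and treat shallow networks with $\rho=O(1/T)$ over $T$ steps.

The closest work is by Schliserman, Vansover-Hager and Koren [12], who showed that normalized SAM can overfit. For full batches and realizable $1$-smooth convex losses, they prove a lower bound of order $\eta^2\rho^2T$ and a nearly matching upper bound. Our term $\kappa\gamma L^2r^2$ is its analogue at $T=1/(\gamma\mu)$, and we attain it with strongly convex quadratics. The minimum in (2) does not vanish with the step size and requires a different mechanism.

**Techniques.** We use on-average model stability, due to Lei and Ying [13]. Contraction up to an additive error appears in Bassily et al. [14]. Treating a gradient at a shifted point as an inexact oracle follows Devolder et al. [15]. Our hard instances use the unobserved coordinate of Shalev-Shwartz et al. [16], as do those of [12]. One of them also uses the oscillation of SAM on quadratics described by Bartlett et al. [17].

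## 3 Methodology

### 3.1 The EISAM Update

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathfrak D$. Write $F_{\mathfrak D}$, $F_S$ and $F_B$ for the mean of the loss $f(\cdot,z)$ over $\mathfrak D$, over $S$ and over a mini-batch $B$. Fix $s\ge0$, $\eta,\rho>0$ and a deterministic starting point $w_0$.

At step $t$, draw a uniform $b$-element subset $B_t$ of the indices, independently of $S$ and of earlier draws. Following [3, Section 4.1], set

$$
g_t=\nabla F_{B_t}(w_t),\qquad y_t=w_t-sg_t,\qquad w_{t+1}=y_t-\eta\nabla F_{B_t}(y_t+\rho u_t),
$$

where $u_t=g_t/\|g_t\|$, and $u_t=0$ if $g_t=0$. The case $s=0$ is SAM.

### 3.2 Effective Step Size and Radius

With $\gamma=s+\eta$ and $\theta=\eta/\gamma$, the update is

$$
w_{t+1}=w_t-\gamma V_t,\qquad V_t=(1-\theta)g_t+\theta\nabla F_{B_t}(y_t+\rho u_t).
$$

Thus $\gamma$ is the total step size and $\theta$ is the weight of the perturbed gradient. We call $r=\theta\rho$ the effective radius. Note that $\eta\rho=\gamma r$.

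## 4 Excess Risk Analysis of EISAM

### 4.1 Notations and Preliminaries

**Definition 1 (Problem Class).** A pair $(f,\mathfrak D)$, in any finite dimension, belongs to $\mathcal P(\mu,L,K,\sigma)$ if the following hold.

1. Every $f(\cdot,z)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
2. Every $f(\cdot,z)$ has a $K$-Lipschitz Hessian. For $K=\infty$ this condition is omitted.
3. $F_{\mathfrak D}$ is finite, and its minimizer $w^*$ satisfies $\mathbb E\|\nabla f(w^*,z)\|^2\le\sigma^2$.

For a random output $w$, let

$$
\begin{aligned}
\varepsilon_{\rm exc}(w)&=\mathbb E[F_{\mathfrak D}(w)-F_{\mathfrak D}(w^*)],\\
\varepsilon_{\rm gen}(w)&=\mathbb E[F_{\mathfrak D}(w)-F_S(w)],\\
\varepsilon_{\rm opt}(w)&=\mathbb E[F_S(w)-\min F_S].
\end{aligned}
$$

Then $\varepsilon_{\rm exc}\le\varepsilon_{\rm gen}+\varepsilon_{\rm opt}$. We also use the centered loss

$$
D_z(w)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle\ \ge\ \tfrac\mu2\|w-w^*\|^2
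$$

and its averages $D_B$ and $D_S$. Its mean over $\mathfrak D$ is $F_{\mathfrak D}(w)-F_{\mathfrak D}(w^*)$. Finally, set

$$
M=\min\{L,K\rho\},\qquad \omega=\min\{\theta L\rho^2,\ M^2r^2/\mu\},
$$

$$
\Phi=\frac{\sigma^2}{\mu n}+\frac{\gamma\sigma^2}{b}+Lr^2+\omega,\qquad \Psi=\gamma L^2r^2+\omega .
$$

The rate (2) equals $\Phi+\kappa\Psi$ up to a factor of two.

Throughout, $(f,\mathfrak D)\in\mathcal P(\mu,L,K,\sigma)$, $\gamma\le1/L$ and $b\le n/2$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $c$ and $C$ involve only absolute constants. All proofs are in the appendices.

### 4.2 Stability Analysis

Normalization makes the update discontinuous, so it is not a contraction. It does contract up to an additive error.

**Lemma 1 (Identical Mini-Batches).** Let $w^+$ and $v^+$ result from one step at $w$ and $v$ with the same mini-batch. Then

$$
\|w^+-v^+\|^2\le(1-\gamma\mu/4)\|w-v\|^2+36\gamma\Psi .
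$$

Now replace $z_1$ by an independent copy, keep the same index sets $B_t$, and call the resulting trajectory $v_t$. Put $\delta_t=\|w_t-v_t\|$ and $p=b/n$.

**Lemma 2 (Neighboring Training Sets).** For every $t$,

$$
\mathbb E\delta_{t+1}^2\le\Big(1-\frac{\gamma\mu}{16}\Big)\mathbb E\delta_t^2+36\gamma\Psi+4p\gamma^2\Big(1+\frac{16p}{\gamma\mu}\Big)\mathbb E\|V_t\|^2 .
$$

**Theorem 1 (Stability Bound).** For every $T\ge1$,

$$
\frac1T\sum_{t<T}\mathbb E\delta_t^2\lesssim\frac\Psi\mu+\Big(\frac{p\gamma}{\mu}+\frac{p^2}{\mu^2}\Big)\frac1T\sum_{t<T}\mathbb E\|V_t\|^2 .
$$

The second term is the usual influence of one example. The first comes from normalization and does not depend on $n$.

### 4.3 Convergence Analysis

**Lemma 3 (One-Step Progress).** Let $w^+=w-\gamma V$ be one step on a mini-batch $B$, and let $\zeta=\nabla F_B(w^*)$. Then

$$
\|w^+-w^*\|^2\le\|w-w^*\|^2-\gamma D_B(w)-2\gamma\langle\zeta,w-w^*\rangle+C\gamma\big(\gamma\|\zeta\|^2+Lr^2+\omega\big),
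$$

and $\|V\|^2\lesssim LD_B(w)+\|\zeta\|^2+L^2r^2$.

**Theorem 2 (Optimization Error Bound).** For every $T\ge1$,

$$
\frac1T\sum_{t<T}\big(\varepsilon_{\rm opt}(w_t)+\mathbb ED_S(w_t)\big)\lesssim\Phi+\frac{\|w_0-w^*\|^2}{\gamma T},
$$

and $\mathbb E\|w_T-w^*\|^2\lesssim\|w_0-w^*\|^2+\Phi/\mu$.

On the training set, the radius therefore costs at most order $\theta L\rho^2$ on average, whatever the condition number.

### 4.4 Expected Excess Risk

**Theorem 3 (Expected Excess Risk Bound).** For every $T\ge0$,

$$
\varepsilon_{\rm exc}(w_T)\lesssim\Big(1+\frac{\kappa b}{n}\Big)^2\Phi+\kappa\Psi+e^{-\gamma\mu T/4}\big(L\|w_0-w^*\|^2+\kappa\Phi\big).
$$

For every $K$, the radius-dependent part satisfies

$$
Lr^2+\kappa\Psi\lesssim L\rho^2\min\{\kappa\theta,\kappa^2\theta^2\},\tag{3}
$$

and the two sides have the same order when $K\rho\ge L$. This gives a tuning rule. Suppose that $n\ge2\kappa b$, that $\gamma\le b/(\mu n)$, and that the right side of (3) is at most $\sigma^2/(\mu n)$. Then the last iterate has excess risk $O(\sigma^2/(\mu n))$ for all large $T$.

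### 4.5 Tightness of the Excess Risk Bound

**Theorem 4 (Matching Lower Bound).** Let $0<\mu\le L$, $K\in[0,\infty]$, $b=1$, $\gamma\le1/L$, $n\ge\max\{2,\kappa^2\}$ and $\sigma^2\ge\theta L^2\rho^2$. There are a problem in $\mathcal P(\mu,L,K,\sigma)$ and a point $w_0$ with $\|w_0-w^*\|\le r$ such that

$$
\varepsilon_{\rm exc}(w_T)\gtrsim\Phi+\kappa\Psi\qquad\text{whenever } n^3\le\gamma\mu T\le n^4 .
$$

Moreover, $\|\nabla f(w^*,z)\|\le\sigma$ for every $z$.

Under these conditions the right side of Theorem 3 is $O(\Phi+\kappa\Psi)$. Hence (2) is the exact order of the worst-case excess risk.

**Corollary 1 (Overfitting at Every Sample Size).** If in addition $\kappa\Psi\ge C\Phi$, then for some $T$ in the same range,

$$
\varepsilon_{\rm opt}(w_T)\lesssim\Phi\qquad\text{and}\qquad\varepsilon_{\rm gen}(w_T)\gtrsim\kappa\Psi .
$$

**Comparison with (1).** In these examples, Lemma 3 confines all trajectories to a ball whose radius does not depend on $n$ or $\gamma$. So $G$ can be taken independent of both.

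Fix $\rho$, and let $s=\eta\to0$ and $n\to\infty$. The right side of (1) tends to zero, while the excess risk stays at least $cL\rho^2$.

Next take $K=0$, $s=\eta=1/(2L)$, $\sigma=L\rho$ and $\kappa$ large. Corollary 1 gives $\varepsilon_{\rm opt}\lesssim L\rho^2$ and $\varepsilon_{\rm gen}\gtrsim\kappa L\rho^2$ for every $n\ge\kappa^2$. This rules out the $O(1/n)$ bound of [3, Theorem 1], even for quadratic losses.

**Effect of the prediction step.** Fix $\gamma$ and $\rho$, and let $K=\infty$. By (3) and Theorem 4, the cost of the radius falls linearly in $\theta$ until $s\approx\kappa\eta$, and quadratically afterwards. This is a precise form of the reduced sensitivity reported in [3].

However, SAM with learning rate $\gamma$ and radius $r$ has the same rate except for $\omega$, and its $\omega$ is never larger. For $K=\infty$, its radius-dependent risk is smaller than that of EISAM by a factor of order $\min\{1/\theta,\kappa\}$.

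## 5 Conclusion

We determined the worst-case excess risk of EISAM and normalized SAM on smooth, strongly convex losses under the conditions of Theorem 4. The rate consists of sampling error, gradient noise, the bias $Lr^2$, and an overfitting term $\kappa\Psi$ caused by normalization.

The results have limits. The condition $s+\eta\le1/L$ can be narrower than the step-size range of [3] by a constant factor. The lower bound uses single-example batches, dimension exponential in $n$, and a finite range of training times. We do not claim tightness for larger batches or smaller noise, and we do not treat nonconvex losses.

## Appendix A: Additional Material for Sections 4.2–4.4

We use the following standard inequality [18, Theorem 2.1.5]. If $h$ is convex and $L$-smooth, then

$$
\frac{1}{2L}\|\nabla h(v)-\nabla h(w)\|^2\le h(v)-h(w)-\langle\nabla h(w),v-w\rangle\le\frac L2\|v-w\|^2.\tag{4}
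$$

It implies co-coercivity, $\langle\nabla h(v)-\nabla h(w),v-w\rangle\ge\|\nabla h(v)-\nabla h(w)\|^2/L$. For any average $D$ of centered losses, it also implies

$$
\|\nabla D(w)\|^2\le2LD(w),\qquad D(v)\le2D(w)+L\|v-w\|^2.\tag{5}
$$

### A.1 Proof of Lemma 1 (Identical Mini-Batches)

Let $h=F_B$ and $\Delta=w-v$. Let $\Delta_g,\Delta_y,\Delta_u$ be the differences between the two values of $g,y,u$. Co-coercivity, strong convexity and $sL\le1$ give

$$
\|\Delta_y\|^2\le\|\Delta\|^2-s\langle\Delta_g,\Delta\rangle\le\Big(1-\frac{s\mu}2\Big)\|\Delta\|^2-\frac{s}{2L}\|\Delta_g\|^2.\tag{6}
$$

The gradients at the two perturbed points differ by $H(\Delta_y+\rho\Delta_u)$ for a symmetric matrix with $\mu I\preceq H\preceq LI$. If $h$ is $C^2$, take the average Hessian on the segment between those points. Otherwise, mollify $h$ and take a subsequential limit of these averages.

Put $Q=\langle H\Delta_y,\Delta_y\rangle$ and $\Xi=-2\eta\rho\langle H\Delta_y,\Delta_u\rangle$. Since $\|H\Delta_y\|^2\le LQ$ and $\|\Delta_u\|\le2$,

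$$
\begin{aligned}
\|w^+-v^+\|^2&\le\|\Delta_y\|^2-2\eta Q+\Xi+\eta^2\big(\tfrac54LQ+20L^2\rho^2\big)\\
&\le\Big(1-\frac{\eta\mu}{2}\Big)\|\Delta_y\|^2-\frac\eta4Q+\Xi+20\gamma^2L^2r^2\\
&\le\Big(1-\frac{3\gamma\mu}{8}\Big)\|\Delta\|^2-\frac{s}{4L}\|\Delta_g\|^2-\frac\eta4Q+\Xi+20\gamma^2L^2r^2 .
\end{aligned}\tag{7}
$$

The last line uses (6) and $s\eta\le\gamma^2/4$. We bound $\Xi$ in two ways. First,

$$
\Xi\le4\eta\rho\sqrt{LQ}\le\tfrac\eta4Q+16\gamma\theta L\rho^2.\tag{8}
$$

Second, we claim that

$$
\Xi\le4\gamma rM\|\Delta\|+4\gamma rsL\|\Delta_g\|.\tag{9}
$$

If $M=L$, this follows from $\|\Delta_y\|\le\|\Delta\|$. Suppose that $M=K\rho$. Corresponding points of the segment between the perturbed points and of the segment $[y_w,y_v]$ are within distance $\rho$. Also $\|\nabla h(y)-g\|\le sL\|g\|$ at both $w$ and $v$. Hence

$$
\|H\Delta_y-\Delta_g\|\le K\rho\|\Delta\|+sL(\|g_w\|+\|g_v\|).
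$$

Direct expansion gives $\langle\Delta_g,\Delta_u\rangle\ge\frac12(\|g_w\|+\|g_v\|)\|\Delta_u\|^2$, including when a gradient vanishes. Thus $\langle\Delta_g,\Delta_u\rangle\ge0$ and $(\|g_w\|+\|g_v\|)\|\Delta_u\|\le2\|\Delta_g\|$, which is the Dunkl–Williams inequality [19]. It follows that

$$
-\langle H\Delta_y,\Delta_u\rangle\le2K\rho\|\Delta\|+2sL\|\Delta_g\|,
$$

which proves (9). By Young's inequality, (9) implies

$$
\Xi\le\frac{\gamma\mu}8\|\Delta\|^2+\frac{s}{4L}\|\Delta_g\|^2+\frac{32\gamma M^2r^2}{\mu}+16\gamma^2L^2r^2 .
$$

Insert either this bound or (8) into (7), according to which term defines $\omega$. ∎

### A.2 Proof of Lemma 2 and Theorem 1 (Stability Bound)

The event $\{1\in B_t\}$ has probability $p\le1/2$ and is independent of $\delta_t$. Outside it, Lemma 1 applies. On it, with $V_t'$ the update direction of $v_t$ and any $\alpha>0$,

$$
\delta_{t+1}^2\le(1+\alpha)\delta_t^2+2\gamma^2(1+1/\alpha)(\|V_t\|^2+\|V_t'\|^2).
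$$

By exchangeability, $\mathbb E[\mathbf 1_{\{i\in B_t\}}\|V_t\|^2]$ does not depend on $i$. Summing over $i$ shows that it equals $p\,\mathbb E\|V_t\|^2$. The same value is obtained for $V_t'$.

Take $\alpha=\gamma\mu/(16p)$. Then $(1-p)(1-\gamma\mu/4)+p(1+\alpha)\le1-\gamma\mu/16$, which proves Lemma 2. Summing it over $t<T$, with $\delta_0=0$, proves Theorem 1. ∎

### A.3 Proof of Lemma 3 (One-Step Progress)

Write $D=D_B$ and $\Delta=w-w^*$. For any vector $\xi$, expand $D$ at $w+\xi$. Use the left side of (4) at $w^*$ and the right side at $w$. This gives

$$
\langle\nabla D(w+\xi),\Delta\rangle\ge D(w)+\frac{\|\nabla D(w+\xi)\|^2}{2L}-\frac L2\|\xi\|^2.\tag{10}
$$

Now take $\xi=(\rho-s\|g\|)u$, so that $\|\xi\|\le\max\{\rho,s\|g\|\}$. Let

$$
W=V-\zeta=(1-\theta)\nabla D(w)+\theta\nabla D(w+\xi),\qquad \bar r=r+\gamma\|\zeta\|.
$$

From $g=\nabla D(w)+\zeta$, $\theta s\le\gamma/4$ and (5),

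$$
\|W\|\le\|\nabla D(w)\|+\theta L\|\xi\|\le2\sqrt{LD(w)}+L\bar r.\tag{11}
$$

This proves the bound on $\|V\|^2$.

Define $\Gamma=D(w)+\|W\|^2/(2L)-\langle W,\Delta\rangle$. Averaging (10) at $0$ and at $\xi$, with weights $1-\theta$ and $\theta$, gives $\Gamma\le\theta L\|\xi\|^2/2$.

*Case $\|\xi\|>\rho$.* Here $\|\xi\|\le s\|g\|$. Since $\theta s^2\le4\gamma^2/27$,

$$
\Gamma\le\tfrac2{27}\gamma\|g\|^2\le\tfrac13D(w)+\gamma\|\zeta\|^2 .
$$

*Case $\|\xi\|\le\rho$.* Here $\Gamma\le\theta L\rho^2/2$. For a second bound, compare $W$ with $\nabla D(w+\theta\xi)$. Both are within $Lr$ of $\nabla D(w)$. If $K<\infty$, both are also within $\theta K\rho^2/2$ of $\nabla D(w)+\theta\nabla^2D(w)\xi$. They therefore differ by at most $2Mr$. Applying (10) at $\theta\xi$ gives

$$
\Gamma\le\tfrac12Lr^2+2Mr\|\Delta\|+2r\|W\|\le\tfrac13D(w)+\tfrac12Lr^2+\frac{6M^2r^2}{\mu}+2r\|W\| .
$$

In both cases, then,

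$$
\Gamma\le\tfrac13D(w)+\gamma\|\zeta\|^2+\tfrac12Lr^2+6\omega+2r\|W\|.
$$

Expand $\|\Delta-\gamma(W+\zeta)\|^2$. The terms in $\|W\|^2$ have coefficient $\gamma^2-\gamma/L\le0$, so

$$
\|w^+-w^*\|^2\le\|\Delta\|^2-2\gamma\langle\zeta,\Delta\rangle-\tfrac43\gamma D(w)+4\gamma\bar r\|W\|+\gamma\big(3\gamma\|\zeta\|^2+Lr^2+12\omega\big).
$$

Finally, (11) gives $4\bar r\|W\|\le\frac13D(w)+52L\bar r^2$, and $L\bar r^2\le2Lr^2+2\gamma\|\zeta\|^2$. ∎

### A.4 Proof of Theorem 2 (Optimization Error Bound)

Let $\bar\zeta=\nabla F_S(w^*)$. Given $S$ and $w_t$, the means of $\zeta$ and $D_{B_t}(w_t)$ are $\bar\zeta$ and $D_S(w_t)$. We have $\mathbb E\|\zeta\|^2\le\sigma^2/b$, $\mathbb E\|\bar\zeta\|^2\le\sigma^2/n$, and

$$
2|\langle\bar\zeta,w-w^*\rangle|\le\tfrac12D_S(w)+4\|\bar\zeta\|^2/\mu .
$$

Lemma 3 therefore yields

$$
\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-\tfrac\gamma2\mathbb ED_S(w_t)+C\gamma\Phi .
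$$

Summing bounds the average of $\mathbb ED_S(w_t)$. Inserting $D_S(w)\ge\frac\mu2\|w-w^*\|^2$ and iterating bounds the distance. For $\varepsilon_{\rm opt}$, strong convexity gives

$$
F_S(w)-\min F_S\le D_S(w)+\langle\bar\zeta,w-w^*\rangle+\frac{\|\bar\zeta\|^2}{2\mu}\le2D_S(w)+\frac{\|\bar\zeta\|^2}{\mu}.\qquad∎
$$

### A.5 Proof of Theorem 3 (Expected Excess Risk Bound)

We first bound the long-run average. The point $v_t$ has the law of $w_t$ and is independent of $z_1$. By (5) and exchangeability,

$$
\varepsilon_{\rm exc}(w_t)=\mathbb ED_{z_1}(v_t)\le2\,\mathbb ED_S(w_t)+L\,\mathbb E\delta_t^2 .
$$

By Lemma 3 and Theorem 2, the long-run average of $\mathbb E\|V_t\|^2$ is $O(\sigma^2/b+L\Phi)$. Moreover,

$$
L\Big(\frac{p\gamma}\mu+\frac{p^2}{\mu^2}\Big)\Big(\frac{\sigma^2}b+L\Phi\Big)=p\kappa\Big(\frac{\gamma\sigma^2}{b}+\frac{\sigma^2}{\mu n}+\gamma L\Phi\Big)+p^2\kappa^2\Phi .
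$$

Theorems 1 and 2 now give

$$
\limsup_{N\to\infty}\frac1N\sum_{t<N}\varepsilon_{\rm exc}(w_t)\lesssim(1+p\kappa)^2\Phi+\kappa\Psi.\tag{12}
$$

To pass to the last iterate, fix $k\ge0$. Let $\tilde w$ be the result of starting at $w_0$ and using the batches $B_k,\dots,B_{k+T-1}$. It has the law of $w_T$. Applying Lemma 1 $T$ times,

$$
\|\tilde w-w_{k+T}\|^2\le e^{-\gamma\mu T/4}\|w_0-w_k\|^2+144\Psi/\mu .
$$

By (5) and the distance bound of Theorem 2,

$$
\varepsilon_{\rm exc}(w_T)\le2\varepsilon_{\rm exc}(w_{k+T})+144\kappa\Psi+Ce^{-\gamma\mu T/4}\big(L\|w_0-w^*\|^2+\kappa\Phi\big).
$$

Average over $k<N$, let $N\to\infty$, and apply (12). ∎

## Appendix B: Additional Material for Section 4.5

We give three problems whose excess risks, throughout the stated range of $T$, are at least

$$
c\Big(\frac{\sigma^2}{\mu n}+\gamma\sigma^2\Big)-\mu r^2,\qquad cLr^2,\qquad c\kappa\Psi .
$$

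The largest of these numbers is $\gtrsim\Phi+\kappa\Psi$, so this proves Theorem 4. Adding a constant makes each loss nonnegative.

### B.1 Proof of Theorem 4: Two Scalar Problems

Let $f(w,z)=\frac\lambda2(w-z)^2$ and $w_0=0$. One step on the example $z$ is

$$
w^+=(1-\beta)w+\beta z-\gamma\lambda r\,\mathrm{sgn}(w-z),\qquad \beta=1-(1-s\lambda)(1-\eta\lambda)\in[\tfrac34\gamma\lambda,\gamma\lambda].
$$

**Sampling error and noise.** Take $\lambda=\mu$ and $z=\pm\sigma/\mu$ with equal probabilities. Up to an error of at most $4r/3$, the point $w_T$ is a weighted sum of the drawn examples, with weights $c_k=\beta(1-\beta)^k$ for $k<T$. Since $\beta T\ge6$, this sum has second moment

$$
\frac{\sigma^2}{\mu^2}\Big[\frac1n\Big(\sum_kc_k\Big)^2+\Big(1-\frac1n\Big)\sum_kc_k^2\Big]\gtrsim\frac{\sigma^2}{\mu^2}\Big(\frac1n+\gamma\mu\Big).
$$

The excess risk is $\frac\mu2\mathbb Ew_T^2$, which gives the first bound.

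**Bias.** Take $\lambda=L$. Let $z=r$ with probability $1/8$ and $z=0$ otherwise. Then $w^*=r/8$, and the gradients there are at most $Lr\le\sigma$ in size. Put $J=w^+-(1-\beta)w$, so that $|J|\le2\gamma Lr$.

With probability at least $1/2$, at most a quarter of the examples equal $r$. For such $S$,

$$
\mathbb E[wJ\mid w,S]\le(-\tfrac34+\tfrac12)\gamma Lr|w|\le0 .
$$

Hence $\mathbb E[w_T^2\mid S]\le(2\gamma Lr)^2/\beta\le6\gamma Lr^2$. If $\gamma L\le1/1536$, this is at most $(r/16)^2$, so $\mathbb E(w_T-w^*)^2\gtrsim r^2$.

If $\gamma L>1/1536$, the outcomes of the last step for $z=0$ and $z=r$ differ by at least $\beta r\gtrsim r$. The expected conditional variance of $w_T$ is then at least $\frac7{64}(1-\frac1n)\beta^2r^2$. In both cases the second bound follows.

### B.2 Proof of Theorem 4: A Common Construction for the Term $\kappa\Psi$

The construction has two kinds of examples. *Amplifiers* use the perturbation to push the iterate away from $w^*$, with no preferred direction. *Filters* select a direction of curvature about $\mu$ on the training set and about $L$ on the population.

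**Conventions.** Let $\epsilon$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ do not depend on $\epsilon$. The symbol $o(1)$ denotes a quantity bounded by a function of $\epsilon$ alone that tends to zero with $\epsilon$. Constants $c_\epsilon>0$ depend only on $\epsilon$.

By the bias example, we may assume

$$
\kappa\Psi\ge2\epsilon^{-8}Lr^2.\tag{13}
$$

Since $\Psi\le2\kappa Lr^2$, this forces $\sqrt n\ge\kappa\ge\epsilon^{-4}$. Multiplying $f$ by a constant and dividing $s,\eta$ by it preserves the iterates and the claim. We may therefore take $L=1/\epsilon$. Then

$$
\gamma\le\epsilon,\qquad \frac{1}{\epsilon\sqrt n}\le\mu\le\epsilon^3 .
$$

In each of the two cases below we choose a noise level $\tau$ with

$$
\tau\le\sigma,\qquad\gamma r\le40\epsilon\tau,\qquad\mu r\le\epsilon\tau.\tag{14}
$$

From now on, $\beta=\gamma(1+r/\tau)$. It satisfies $\beta\le41\epsilon$ and $\beta/\gamma\le1+\epsilon/\mu\le2\epsilon^2\sqrt n$.

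**The losses.** The parameter is $w=(U,q)$, where $U$ is a matrix with $4^n$ rows, carrying the Frobenius norm, and $q\in\mathbb R^N$ with $N\ge\max\{n^3,4\tau^2/r^2\}$. Each example has a uniform label $j\in[N]$ and loss

$$
f(w,z)=\tfrac12\|q\|^2+\tau q_j+\varphi_z(U,q_j).
$$

Independently of its label, an example is a filter with probability $1/2$. A filter carries a uniformly random set $I$ of rows, and

$$
\varphi_z=\frac12\sum_{i\in I}\|U_{i\cdot}\|^2+\frac\mu2\sum_{i\notin I}\|U_{i\cdot}\|^2 .
$$

The other examples are amplifiers, defined in B.3 and B.4. Their $\varphi_z$ is invariant under $U\mapsto OU$ for orthogonal $O$, and has zero gradient at $(0,-\tau/N)$.

It follows that $w^*=(0,-\tau\mathbf 1/N)$ and $\|\nabla f(w^*,z)\|\le\tau$. Each row is penalized by a fresh example with probability $1/4$, and $D_z\ge0$ always. Hence

$$
F_{\mathfrak D}(w)-F_{\mathfrak D}(w^*)\ge\|U\|^2/8.\tag{15}
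$$

Start from $q_0=0$ and $U_0=\alpha_0\xi_0^\top$, where $\alpha_0=2^{-n}\mathbf 1$ and $\|\xi_0\|\le r/2$. Then $\|w_0-w^*\|\le r$. The iterates keep the form $U_t=\alpha_t\xi_t^\top$ with $\|\alpha_t\|=1$, because filters rescale rows and amplifiers leave $\alpha_t$ unchanged.

If a coordinate $x$ enters the current loss only through $\lambda x^2/2$, the step multiplies it by $1-\beta_t(\lambda)$, where

$$
\beta_t(\lambda)=\gamma\lambda-s\eta\lambda^2+\gamma r\lambda^2/\|g_t\|.\tag{16}
$$

Whenever $\|g_t\|\ge\tau/2$, the conditions (14) give

$$
\tfrac34\gamma\le\beta_t(1)\le2\beta,\qquad0\le\beta_t(\mu)\le(1+2\epsilon)\gamma\mu.\tag{17}
$$

**A good event.** Call a row *free* if no filter in $S$ contains it. With probability $1-o(1)$, the labels in $S$ are distinct, $S$ has at least $n/4$ amplifiers, and a free row exists. The last property fails with probability at most $(1-2^{-n})^{4^n}$. Condition on such an $S$.

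For a finite sequence of draws, define the *load* of label $j$ as the sum of $(1-\gamma/2)^i$ over its occurrences, where $i$ is the number of later draws in the sequence. Let $\ell=\sqrt\epsilon/\beta$ and $T_1=\lceil6n^2/\gamma\rceil$. Let $\mathcal G_t$ be the following event, which depends only on draws before step $t$.

- For every $t'\le t$, all loads are at most $\ell$, both in the sequence of draws before $t'$ and in its subsequence of amplifiers.
- If $t\ge T_1$, every example was drawn at least $3n/\gamma$ times before $T_1$.

These events decrease with $t$. Each of the two sequences is i.i.d. uniform on at least $n/4$ labels. At a fixed length, a load is thus a sum of independent $[0,1]$ variables, and its mean is at most $8/(n\gamma)$. By the Chernoff bound, it exceeds $\ell$ with probability at most

$$
\big(8e/(n\gamma\ell)\big)^\ell\le n^{-\ell/2}.
$$

Here $\ell\ge1/(41\sqrt\epsilon)$ and $T\le n^4/(\gamma\mu)\le n^5\ell$. A union bound, with a second Chernoff bound for the draw counts, gives

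$$
\Pr(\mathcal G_T^c\mid S)\le2\ell n^{6-\ell/2}+ne^{-3n/(4\gamma)}=o(1).
$$

**Fact 1 (Spreading).** Let $\pi_0=0\in\mathbb R^N$. Suppose that before time $t$ the vector $\pi$ is updated, either at all steps or only at amplifier steps, by

$$
\pi^+=(1-\beta')\pi+O(\beta')e_j ,
$$

where $j$ is the current label and $\beta'\in[\gamma/2,3\beta]$ may vary. Then $\|\pi_t\|\le\epsilon^{1/5}$ on $\mathcal G_t$.

*Proof.* Induction gives $\|\pi_t\|_1=O(1)$. Unrolling the recursion gives $\|\pi_t\|_\infty=O(\beta\ell)=O(\sqrt\epsilon)$. Hence $\|\pi_t\|=O(\epsilon^{1/4})$. ∎

**Fact 2 (Filtering).** Suppose that step $t$ is a filter step, and that $\|g\|\ge\tau/2$ at all filter steps so far. Then step $t$ multiplies $\xi$ by a scalar in $[1-2\beta,1]$. On $\mathcal G_t$ with $t\ge T_1$, this scalar is at least $1-2\gamma\mu$.

*Proof.* The first claim follows from (17). By (17), a filter also shrinks the ratio of each penalized row to a free row by a factor of at most $1-\gamma/2$, and leaves the other ratios unchanged. After $T_1$, the squared mass of $\alpha_t$ on rows that are not free is therefore at most $4^ne^{-3n}\le\mu^2$. Taking the inner product of the rescaled vector with $\alpha_t$ shows that the scalar is at least

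$$
1-\beta_t(\mu)-\beta_t(1)\mu^2\ge1-2\gamma\mu.\qquad∎
$$

**Fact 3 (Drift).** Let $a_t$ be determined by the draws before step $t$, and let $\nu\in[\gamma\mu,1]$. Suppose that $a_{T_1}\ge e^{-O(n^{5/2})}$ on $\mathcal G_{T_1}$. Suppose also that for $t\ge T_1$, on $\mathcal G_t$, both $a_t$ and $a_{t+1}$ are positive and

$$
\mathbb E_t[a_t/a_{t+1}]\le\begin{cases}1-\nu,&a_t\le1/2,\\1+O(\nu),&a_t>1/2,\end{cases}
$$

where $\mathbb E_t$ averages over the draw at step $t$. Then $\mathbb E[a_T^2\mid S]\gtrsim1$.

*Proof.* On $\mathcal G_t$ we have $\mathbb E_t[1/a_{t+1}]\le(1-\nu)/a_t+O(\nu)$. The events decrease and $\nu(T-T_1)\ge n^3/2$, so

$$
\mathbb E[\mathbf 1_{\mathcal G_T}/a_T\mid S]\le e^{-n^3/2+O(n^{5/2})}+O(1)=O(1).
$$

Since $\Pr(\mathcal G_T\mid S)\ge1/2$, Jensen's inequality finishes the proof. ∎

### B.3 Proof of Theorem 4: The Case $\omega\le\epsilon^{-4}\gamma L^2r^2$

Here (13) gives $\kappa\gamma L\ge\epsilon^{-4}$, that is, $\mu\le\epsilon^2\gamma$. Set

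$$
\Lambda=\epsilon^{-1/2},\qquad\tau=\gamma r\Lambda^2/3,\qquad k=\lfloor1/(100\gamma\mu)\rfloor .
$$

Then $\tau\le r/3$, the conditions (14) hold, and $1/(200\gamma\mu)\le k\le\epsilon^4n$.

Let $U$ have $k$ columns. An amplifier carries a uniform column index $l$, and

$$
\varphi_z=\frac\Lambda2\|U_{\cdot l}\|^2+\frac\mu2\sum_{l'\ne l}\|U_{\cdot l'}\|^2 .
$$

All losses are quadratics with curvatures in $[\mu,L]$, so they are admissible for every $K$. Define $a^{(l)}=\Lambda|\xi_l|/\tau$, and start with $a^{(l)}=1/n$ for all $l$. This gives $\|\xi_0\|\le r/2$.

**Invariant.** We show by induction that on $\mathcal G_t$ we have $\|q_t\|\le\epsilon^{1/5}\tau$ and $0<a^{(l)}_t\le2$ for all $l$.

The bound on $q_t$ gives $\|g_t\|\ge\tau/2$ for every possible draw. Also $q^+=(1-\beta_t(1))q-\beta_t(1)\tau e_j$, so Fact 1 with $\pi=q/\tau$ continues that bound.

Consider an amplifier of column $l$, and write $a=a^{(l)}_t$. The other columns contribute at most $4k\mu^2\tau^2=o(\tau^2)$ to $\|g_t\|^2$. Hence $\|g_t\|=(1+o(1))\tau\sqrt{1+a^2}$. By (16), the step multiplies $a$ by

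$$
|1-\beta_t(\Lambda)|=\frac{3}{\sqrt{1+a^2}}-1+o(1).
$$

This factor is at least $1/3$ for $a\le2$, and at least $3/2$ for $a\le1/2$. The new value of $a$ is at most $3\sqrt{a/2}-a+o(1)\le9/8+o(1)$. Every other draw multiplies $a$ by a factor in $[1-2\beta,1]$. This completes the induction. After $T_1$, those other factors are at least $1-2\gamma\mu$, by (17) and Fact 2.

**Growth.** Let $\phi$ be the fraction of $S$ consisting of amplifiers of column $l$. With probability $1-o(1)$, we have $\phi\ge1/(4k)\ge25\gamma\mu$. For such $S$ and $t\ge T_1$, on $\mathcal G_t$,

$$
\mathbb E_t[a/a^+]\le\begin{cases}1-\phi/3+3\gamma\mu\le1-\phi/5,&a\le1/2,\\1+2\phi+3\gamma\mu\le1+3\phi,&a>1/2.\end{cases}
$$

Moreover, $a_{T_1}\ge3^{-T_1}/n$, and $T_1=O(n^{5/2})$ because $\gamma\ge\mu$. Fact 3 with $\nu=\phi/5$ gives $\mathbb E(a_T^{(l)})^2\gtrsim1$ for each $l$. By (15),

$$
\varepsilon_{\rm exc}(w_T)\gtrsim k\tau^2/\Lambda^2\ge c_\epsilon\gamma r^2/\mu .
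$$

Since $\kappa\Psi\le2\epsilon^{-7}\gamma r^2/\mu$ in this case, the third bound follows.

### B.4 Proof of Theorem 4: The Case $\omega>\epsilon^{-4}\gamma L^2r^2$

Here $\Psi\le2\omega$, so (13) gives $\omega\ge\epsilon^{-8}\mu r^2$.

**Parameters.** Replacing $f(w)$ by $\lambda^2f(w/\lambda)$ and $\rho$ by $\lambda\rho$ multiplies the iterates and $\sigma$ by $\lambda$, and divides $K$ by $\lambda$. It preserves the claim, and it preserves

$$
\mu\omega/r^2=\min\{\mu L/\theta,\ L^2,\ K^2\rho^2\}.
$$

We may thus assume $\rho^2=\epsilon^4\mu\omega/r^2$. Then

$$
\theta\rho^2\le\epsilon^3\mu,\qquad\rho\le\epsilon,\qquad K\ge\epsilon^{-2},\qquad\rho\ge\mu/\epsilon^2,\qquad\rho^2\ge\gamma\mu/\epsilon^2 .
$$

Set

$$
m=\min\{\sqrt\mu,\epsilon\rho\},\qquad R=\frac{\theta\rho^2}{40\mu},\qquad\tau=mR .
$$

The preceding inequalities give $R\le\epsilon^3$, $\mu\le\epsilon m$, $m\rho\ge\gamma\mu/\epsilon$ and $\tau\le\sqrt\theta\rho$. Since $r/\tau=40\mu/(m\rho)$, the conditions (14) hold.

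**A convex loss with a cubic term.** For vectors $x,y\in\mathbb R^{4^n}$ and a scalar $p$, write $v=(y,p)$ and

$$
P(x,v)=-p\langle x,y\rangle+2\|x\|^2\|v\|^2 .
$$

The second derivative of $\frac14\|v\|^2+P$ in the direction $(\dot x,\dot v)$ is at least

$$
\big(\tfrac12-\|x\|\big)\|\dot v\|^2-(2+16\|x\|)\|v\|\|\dot x\|\|\dot v\|+4\|v\|^2\|\dot x\|^2 .
$$

This is nonnegative when $\|x\|\le1/32$.

To extend the function globally, fix a smooth $\chi$ equal to $1$ on $[0,1/32]$ and to $0$ beyond $1/16$. Fix a smooth $\psi$ that vanishes on $[0,1/128]$, with $0\le\psi''\le1$ everywhere and $\psi''=1$ beyond $1/64$. With $\varrho=\|(x,v)\|$, define

$$
\tilde P=\chi(\varrho)P+A\psi(\varrho).
$$

The Hessian of $\psi(\varrho)$ has eigenvalues $\psi''(\varrho)$ and $\psi'(\varrho)/\varrho$. They are nonnegative, and at least $1/2$ for $\varrho\ge1/32$. The second and third derivatives of $\chi(\varrho)P$ and $\psi(\varrho)$ have operator norms bounded independently of the dimension.

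For a large absolute constant $A$, the function $\frac14\|v\|^2+\tilde P$ is therefore convex everywhere, and its second and third derivatives are $O(1)$. Also $\tilde P=P$ when $\varrho\le1/128$.

Let $U$ have columns $x,y_1,\dots,y_N$. An amplifier with label $j$ has

$$
\varphi_z=2\mu\|x\|^2+\frac12\sum_i\|y_i\|^2+m\langle x,y_j\rangle+\tilde P(x,y_j,q_j).
$$

Subtract the convex function $\frac14(\|y_j\|^2+q_j^2)+\tilde P$ from its loss. What remains is a quadratic, and it is $\mu$-strongly convex because $3\mu(\frac12-\mu)\ge m^2$. Since $L=1/\epsilon$ and $K\ge\epsilon^{-2}$, the problem belongs to $\mathcal P(\mu,L,K,\sigma)$.

**Invariant.** Write $\xi=(X,\mathbf Y)$ and $a=X/R$. Start with $a=1/n$ and $\mathbf Y=0$, so that $\|\xi_0\|\le\mu R\le r/2$. We show by induction that on $\mathcal G_t$,

$$
0<a\le5,\qquad\|q\|\le\epsilon^{1/5}\tau,\qquad\|\mathbf Y\|\le\epsilon^{1/5}mX.\tag{18}
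$$

Assume (18) and consider an amplifier step. Put $Y=Y_j$, $p=q_j$ and $J=\sqrt{1+a^2}$. Where $\tilde P=P$, the relevant partial derivatives are

$$
\begin{aligned}
f_X&=4\mu X+(m-p)Y+4X(Y^2+p^2),\\
f_Y&=Y+(m-p)X+4X^2Y,\\
f_p&=\tau+p-XY+4X^2p .
\end{aligned}
$$

By (18), we have $X=o(1)$, $Y=o(mX)$, $p=o(\tau)$ and $\tau=o(m)$. Using also $m^2\le\mu=o(m)$ and $mX=a\tau$, we obtain at the current point

$$
f_X=(4+o(1))\mu X,\quad f_Y=(1+o(1))a\tau,\quad f_p=(1+o(1))\tau,\quad\|g\|=(1+o(1))\tau J .
$$

The perturbed point is $w'=w+(\rho/\|g\|-s)g$. Since $\tau=o(\rho)$, its coordinates are

$$
Y'=(1+o(1))\frac{\rho a}{J},\qquad p'=(1+o(1))\frac\rho J,\qquad X'=X+O\Big(\frac{\rho\mu X}{\tau}\Big)=X+o(\rho a).
$$

All three are $o(1)$, so the polynomial formulas apply at $w'$ too. We use $\mu r=o(\tau)$, $m=o(\rho)$ and $\theta\rho^2=40\mu R$ to evaluate the three parts of $\theta f_X(w')$:

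$$
\begin{aligned}
4\theta\mu X'&=4\theta\mu X+o(\mu X),\\
\theta(m-p')Y'&=-(1+o(1))\,40\mu X/J^2,\\
4\theta X'(Y'^2+p'^2)&=O(\mu R)(X+\rho a)=o(\mu X).
\end{aligned}
$$

Adding $(1-\theta)f_X(w)$ gives

$$
X^+=X\Big[1+\gamma\mu\Big(\frac{40}{1+a^2}-4+o(1)\Big)\Big].\tag{19}
$$

The factor is $1+O(\gamma\mu)$, and it is below $1$ when $a\ge4$. Thus $0<a^+\le5$.

The same formulas give $\theta f_Y(w')=O(ra)$ and $\theta f_p(w')=O(\tau+r)$. Therefore

$$
Y^+-Y=O(\beta mX),\qquad p^+-p=O(\beta\tau).
$$

All other coordinates of $\mathbf Y$ and $q$ are multiplied by $1-\beta_t(1)$. Also $\beta_t(1)\ge\beta/6$, because $\|g\|\le6\tau$. So both $q/\tau$ and $\mathbf Y/(mX)$ obey the recursion of Fact 1 at this step, with $\beta'=\beta_t(1)$ and $\beta'=\beta_t(1)+O(\gamma\mu)$ respectively.

At a filter step, (18) gives $\|g\|\ge\tau/2$, and $q/\tau$ obeys the same recursion. By Fact 2, the ratio $\mathbf Y/(mX)$ is unchanged, and $a$ stays positive and does not increase. Fact 1 now closes the induction for (18).

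**Growth.** Every step multiplies $a$ by at least $1-O(\beta)$. Hence, on $\mathcal G_{T_1}$,

$$
a_{T_1}\ge e^{-O(\beta T_1)}/n\ge e^{-O(n^{5/2})}.
$$

For $t\ge T_1$, combine (19), Fact 2, and the fact that at least a quarter of the examples are amplifiers. On $\mathcal G_t$,

$$
\mathbb E_t[a/a^+]\le\begin{cases}1-\frac{27}4\gamma\mu+3\gamma\mu\le1-\gamma\mu,&a\le1/2,\\1+5\gamma\mu,&a>1/2.\end{cases}
$$

Fact 3 with $\nu=\gamma\mu$, followed by (15), gives

$$
\varepsilon_{\rm exc}(w_T)\gtrsim R^2=\frac{\epsilon^4\omega}{1600\mu}\ge c_\epsilon\kappa\Psi .
$$

Fixing $\epsilon$ completes the proof of Theorem 4. ∎

### B.5 Proof of Corollary 1 (Overfitting at Every Sample Size)

Apply Theorem 2 to the times $0\le t\le n^4/(\gamma\mu)$. Since $\|w_0-w^*\|\le r$, the average of $\varepsilon_{\rm opt}(w_t)$ over them is $O(\Phi)$. The range in Theorem 4 contains at least a third of these times, and $\varepsilon_{\rm opt}\ge0$. So some $T$ in that range has $\varepsilon_{\rm opt}(w_T)\lesssim\Phi$. For this $T$,

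$$
\varepsilon_{\rm gen}(w_T)\ge\varepsilon_{\rm exc}(w_T)-\varepsilon_{\rm opt}(w_T)\gtrsim\kappa\Psi ,
$$

provided the constant in the hypothesis $\kappa\Psi\ge C\Phi$ is large enough. ∎
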